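# A short proof of the ordering of four linear programming bounds for the job Sequencing and tool Switching Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Job sequencing; Tool switching; Integer programming; Linear programming relaxation

**Abstract.** Catanzaro, Gouveia and Labbé (2015) proposed three formulations for the *job Sequencing and tool Switching Problem* (SSP) and compared their linear relaxations. The first is at least as strong as that of Laporte et al. (2004), the second has the same value as the first, and the third is at least as strong as both. We give a short proof of this chain for all instances. Its first two links follow from one identity, which splits a transition according to whether a tool is carried, inserted or absent. We take the formulations with three corrections that the original derivations presuppose. Without the first correction the chain is false, and without the other two the models do not describe the SSP.

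## 1. Introduction

A flexible machine processes jobs one at a time and holds its tools in a magazine of limited size. A job can start only when all of its tools are in the magazine, so tools generally have to be exchanged between jobs. The *job Sequencing and tool Switching Problem* (SSP) asks for an order of the jobs, and for the content of the magazine at each job, that minimize the number of tool insertions. Here the insertions include the first loading.

Tang and Denardo (1988) formulated the problem by assigning jobs to positions, and Crama, Kolen, Oerlemans, and Spieksma (1994) analyzed its complexity. Laporte, Salazar-González, and Semet (2004) modeled the order of the jobs as a hamiltonian circuit. Later exact approaches include the multicommodity flow models of da Silva, Chaves, and Yanasse (2021) and Akhundov and Ostrowski (2024), and the combinatorial branch-and-bound algorithm of Locatelli, Côté, and Coelho (2026). Calmels (2019) surveys the earlier literature.

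Catanzaro, Gouveia, and Labbé (2015), hereafter CGL, attached the tool variables to the arcs of the circuit. They called the model of Laporte et al. Formulation 2 and their own models Formulations 3, 4 and 5, and we keep these names. Let $L_k$ be the optimal value of the Linear Programming (LP) relaxation of Formulation $k$. The main result of CGL, given in their Propositions 1, 2 and 6, is

$$L_2\le L_3=L_4\le L_5 .$$

They obtained the first inequality by summing constraints and then transforming the sum in several steps. They obtained the equality by eliminating variables from one family of constraints after another, in more than a dozen displayed rewritings. We are not aware of another proof.

In this article we replace both computations by an observation on the slack of one constraint. This slack measures the part of a transition on which a tool is absent, and the slacks on the arcs entering a job add up to the absence of the tool at that job. Bounding one slack by this sum gives the inequality. Noting that the sum vanishes for a required tool gives the equality. The changes of variables are those of CGL, and the simplification lies in their verification. For the last link we keep the argument of CGL, which sums the commodities, and write it out in full.

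In Section 2 we state the formulations, with three corrections to their printed form. Section 3 contains the whole proof and uses no earlier result. In Section 4, on which the proof does not depend, we justify the corrections and delimit the theorem by examples.

## 2. Notation and previous integer linear programming formulations

Let $J=\{1,\dots,n\}$ be the jobs and $T$ the tools. Job $j$ requires the set $T_j\subseteq T$, tool $t$ is required by the set $J_t\subseteq J$, and the magazine has capacity $C\ge\max_j|T_j|$. Add a dummy job $0$ with $T_0=\emptyset$, put $J_0=J\cup\{0\}$, and let $A$ be the arc set of the complete digraph on $J_0$.

The variable $x_{ij}$ indicates that $j$ is processed right after $i$. Let $X$ be the set of nonnegative vectors $x$ that satisfy

$$\sum_i x_{ij}=\sum_i x_{ji}=1\qquad \forall\, j\in J_0 \tag{1}$$

and the subtour elimination constraints $\sum_{i,j\in S}x_{ij}\le |S|-1$ for $S\subset J_0$, $2\le|S|\le n-1$.

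We display the LP relaxations only. Unless restricted, $(i,j)$ ranges over $A$ and $t$ over $T$. Labels in square brackets refer to equations of CGL.

### 2.1. Laporte et al.'s formulation

For $j\in J$, let $Y_j^t$ indicate that tool $t$ is present during job $j$, and $Z_j^t$ that it is inserted for job $j$. Set $Y_0^t=0$.

**Formulation 2.**

$$
\begin{align}
\min\ &\sum_{j\in J}\sum_{t\in T_j}Z_j^t \tag{2a}\\
\text{s.t. }&\sum_t Y_j^t\le C &&\forall\, j\in J \tag{2b}\\
&x_{ij}+Y_j^t-Y_i^t\le Z_j^t+1 &&\forall\,(i,j),\ j\ne0,\ \forall\, t \tag{2c}\\
&Y_j^t=1\ \ (t\in T_j),\qquad Z_j^t=0\ \ (t\notin T_j) &&\forall\, j\in J \tag{2d}\\
&x\in X,\qquad 0\le Y,Z\le1. \tag{2e}
\end{align}
$$

Constraints (2c) comprise [2f] and, for $i=0$, [2g].

### 2.2. Catanzaro et al.'s formulations

Let $y_{ij}^t$ indicate that tool $t$ is carried along the arc $(i,j)$, and $z_{ij}^t$ that it is inserted on this arc.

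**Formulation 3.**

$$
\begin{align}
\min\ &\sum_{(i,j)}\sum_{t\in T_j}z_{ij}^t \tag{3a}\\
\text{s.t. }&y_{ij}^t+z_{ij}^t\le x_{ij} &&\forall\,(i,j),\ t \tag{3b}\\
&\sum_i (y_{ij}^t+z_{ij}^t)=1 &&\forall\, j\in J,\ t\in T_j \tag{3c}\\
&z_{ij}^t=0 &&\forall\,(i,j),\ t\notin T_j \tag{3d}\\
&\sum_t (y_{ij}^t+z_{ij}^t)\le Cx_{ij} &&\forall\,(i,j) \tag{3e}\\
&\sum_j y_{ij}^t\le\sum_k (y_{ki}^t+z_{ki}^t) &&\forall\, i\in J_0,\ t \tag{3f}\\
&y_{ij}^t=x_{ij}\ \ (t\in T_i\cap T_j),\qquad y_{0j}^t=0 \tag{3g}\\
&x\in X,\qquad y,z\ge0. \tag{3h}
\end{align}
$$

CGL write the first part of (3g) as $y_{ij}^t\ge x_{ij}$, which is equivalent in view of (3b). The bounds $y,z\le1$ are implied. Their next model has no insertion variables.

**Formulation 4.**

$$
\begin{align}
\min\ &\sum_{(i,j)}\sum_{t\in T_j}(x_{ij}-y_{ij}^t) \tag{4a}\\
\text{s.t. }&\sum_{t\notin T_j}y_{ij}^t\le (C-|T_j|)x_{ij} &&\forall\,(i,j) \tag{4b}\\
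&\sum_j y_{ij}^t\le\sum_k y_{ki}^t &&\forall\, i\in J_0,\ t\notin T_i \tag{4c}\\
&y_{ij}^t=x_{ij}\ \ (t\in T_i\cap T_j),\qquad y_{0j}^t=0 \tag{4d}\\
&x\in X,\qquad 0\le y_{ij}^t\le x_{ij}. \tag{4e}
\end{align}
$$

CGL delete the variables with $t\in T_i\cap T_j$. Keeping them changes nothing, because they occur in neither (4b) nor (4c) and their terms in (4a) vanish. Under (4d), the objective (4a) equals [13a].

In the last model, a *commodity* of tool $t$ is an ordered pair $(p,q)$ of distinct jobs in $J_t$. It may use the arcs with both ends in $(J\setminus J_t)\cup\{p,q\}$, except $(p,q)$, the arcs entering $p$ and the arcs leaving $q$. Its flow $f^t_{pq,ij}$ is zero on all other arcs. Write $F_{ij}^t=\sum_{(p,q)}f^t_{pq,ij}$ for the total flow of tool $t$ on $(i,j)$.

**Formulation 5.**

$$
\begin{align}
\min\ &\sum_{j\in J}|T_j|x_{0j}+\sum_{\substack{i,j\in J\\ i\ne j}}\ \sum_{t\in T_j\setminus T_i}(x_{ij}-F_{ij}^t) \tag{5a}\\
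\text{s.t. }&\sum_{t\notin T_j}F_{ij}^t\le (C-|T_j|)x_{ij} &&\forall\, i,j\in J,\ i\ne j \tag{5b}\\
&\sum_j f^t_{pq,ij}\le\sum_k f^t_{pq,ki} &&\forall\, t,\ (p,q),\ i\in J\setminus J_t \tag{5c}\\
&x\in X,\qquad f\ge0,\qquad F_{ij}^t\le x_{ij}. \tag{5d}
\end{align}
$$

CGL expand $F_{ij}^t$ by cases, as in [22f]–[22h]. Only commodities with $p=i$ contribute if $i\in J_t$, and only those with $q=j$ if $j\in J_t$. No commodity contributes if both ends lie in $J_t$ or one end is $0$.

### 2.3. Three corrections to the printed formulations

The models above differ from the displays of CGL in three respects.

1. Constraint [3f], our (3b), is printed only for $t\in T_j\setminus T_i$. CGL use it for all tools in [6] and in [11a]–[11c], and we impose it for all tools.
2. The printed Formulation 4 omits $y_{0j}^t=0$, and it omits $y_{ij}^t\le x_{ij}$ for $t\in T_j\setminus T_i$. Both are inherited from Formulation 3, the second being the nonnegativity of the eliminated variable $z_{ij}^t$.
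3. Constraint [22e], our (5c), is printed with inflow and outflow interchanged. CGL sum it to obtain [13e], our (4c), which requires the orientation used here.

For the arcs available to a commodity we follow the definition in the text of CGL's Section 3.5, rather than the looser index range of [22k].

## 3. Comparing the linear programming relaxations

### 3.1. Splitting a transition

Let $(x,y,z)$ be feasible for Formulation 3, and let $a_{ij}^t\ge0$ be the slack of (3b). Then

$$x_{ij}=\underbrace{y_{ij}^t}_{\text{carried}}+\underbrace{z_{ij}^t}_{\text{inserted}}+\underbrace{a_{ij}^t}_{\text{absent}}. \tag{6}$$

For $j\in J$, put $Y_j^t=\sum_i(y_{ij}^t+z_{ij}^t)$ and $Z_j^t=\sum_i z_{ij}^t$. Summing (6) over the arcs entering $j$ gives

$$\sum_i a_{ij}^t=1-Y_j^t. \tag{7}$$

In particular, $0\le Z\le Y\le1$.

We now bound the three terms of (6). The first is at most $Y_i^t$ by (3f), or by (3g) if $i=0$. The second is at most $Z_j^t$ by definition. The third is at most $1-Y_j^t$ by (7). Therefore

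$$x_{ij}\le Y_i^t+Z_j^t+(1-Y_j^t),$$

which is (2c). Constraint (2b) is the sum of (3e) over $i$, constraints (2d) follow from (3c) and (3d), and (2a) equals (3a). So $(x,Y,Z)$ is feasible for Formulation 2 at the same cost, and we have proved:

**Proposition 1.** $L_2\le L_3$.

### 3.2. Eliminating the insertions

Formulations 3 and 4 both require $x\in X$, $0\le y_{ij}^t\le x_{ij}$ and (4d). Fix such a pair $(x,y)$. By (7), constraint (3c) says that the nonnegative slacks $a_{ij}^t$ all vanish when $t\in T_j$. Hence exactly one $z\ge0$ satisfies (3b)–(3d), namely the one given by

$$y_{ij}^t+z_{ij}^t=\begin{cases}x_{ij}&\text{if }t\in T_j,\\ y_{ij}^t&\text{if }t\notin T_j.\end{cases} \tag{8}$$

Under (8), the objective (3a) is (4a), constraint (3e) is (4b), and (3f) for $t\notin T_i$ is (4c). For $t\in T_i$, constraint (3f) reads $\sum_j y_{ij}^t\le1$, which holds by $y_{ij}^t\le x_{ij}$ and (1). Thus dropping $z$ is a cost-preserving bijection between the two feasible sets:

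**Proposition 2.** $L_3=L_4$.

### 3.3. Merging the commodities

Let $(x,f)$ be feasible for Formulation 5. Put $y_{ij}^t=x_{ij}$ if $t\in T_i\cap T_j$, and $y_{ij}^t=F_{ij}^t$ otherwise. No flow meets job $0$, so (4d) and (4e) hold and (4a) equals (5a).

On arcs between jobs of $J$, constraint (4b) is (5b). At a job of $J$, constraint (4c) is the sum of (5c) over the commodities of $t$. The remaining cases of (4b) and (4c) involve job $0$, and have left-hand side zero and a nonnegative right-hand side. So $(x,y)$ is feasible for Formulation 4 at the same cost:

**Proposition 3.** $L_4\le L_5$.

All three arguments leave $x$ unchanged, and use only its nonnegativity and (1). Together they give the result.

**Theorem.** *For every instance of the SSP, the formulations stated in Section 2 satisfy*

$$L_2\le L_3=L_4\le L_5.$$

*The same holds if $X$ is replaced, in all four, by any nonempty polytope of nonnegative vectors satisfying (1).*

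## 4. Examples

Let $\bar x$ be the vector equal to $1/n$ on every arc. It is the average of all hamiltonian circuits, so it lies in $X$. For every instance,

$$\min_{j\in J}|T_j|\ \le\ L_2\ \le\ \frac1n\sum_{j\in J}|T_j|. \tag{9}$$

For the lower bound, (2c) with $i=0$ gives $Z_j^t\ge x_{0j}$ when $t\in T_j$. For the upper bound, take $x=\bar x$, let $Y_j$ be the indicator vector of $T_j$, and put $Z=Y/n$.

### 4.1. Need for the corrections

**Proposition 4.** *Without correction 1, the inequality $L_2\le L_3$ can fail. Without either part of correction 2, or without correction 3, the model concerned can have an integer solution that costs less than the optimum of the SSP.*

**Proof.** Let $J=T=\{1,2,3\}$, $T_j=T\setminus\{j\}$ and $C=3$. Every schedule makes at least three insertions, and $L_2=2$ by (9).

Take $x=\bar x$ and $z=0$, with $y_{ij}^t=1$ if $t\in T_i\cap T_j$ and $y_{ij}^t=0$ otherwise. This point satisfies the printed Formulation 3 and costs $0$. (The same construction works with $C<|T|$: use four jobs, one tool for each pair of jobs, and $C=4$.)

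Now let $x$ be the circuit $0,1,2,3,0$, and let all unmentioned free variables be zero. In Formulation 4, setting $y_{12}^2=y_{23}^2=1$ gives cost $3$. If $y_{0j}^t=0$ is omitted, we may also set $y_{30}^1=y_{01}^1=y_{12}^1=1$, and [13a] equals $2$. If instead the bound for $t\in T_j\setminus T_i$ is omitted, we may also set $y_{23}^3=y_{31}^3=1$, again with cost $2$.

Finally, with (5c) reversed, $f^1_{32,12}=f^2_{13,23}=1$ is feasible for Formulation 5 on the same circuit and costs $2$. □

### 4.2. Strictness of the inequalities

**Proposition 5.** *Let $n\ge2$, $T=J$ and $T_j=\{j\}$. If $C=1$, then $L_2=1$ and $L_3=n$. If $C=2$, then $L_4=1$ and $L_5=n$.*

**Proof.** In both cases $L_2=1$ by (9).

If $C=1$, then (4b) forbids carrying a tool into a job of $J$ that does not require it. By (4c) and (4d), tool $j$ therefore leaves no vertex other than $j$. Hence $y_{ij}^j=0$ on every arc, and $L_3=L_4=n$.

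If $C=2$, take $x=\bar x$ and $y_{ij}^i=y_{ij}^j=1/n$ for distinct $i,j\in J$, with all other entries zero. This point is feasible for Formulation 4 and costs $1$, so $L_4=1$ by the theorem. No tool has a commodity, so (5a) is identically $n$. □

### 4.3. Tang and Denardo's formulation

CGL also recall the position-based model, their Formulation 1, and quote from Laporte et al. (2004) that Formulation 2 dominates it. This comparison is not among their propositions, and it depends on how the first loading is counted. If that loading is free in Formulation 1, the uniform solution in CGL's Section 2.2 costs $0$ and the comparison is immediate. If it is charged, as in [1a], Formulation 1 cannot be placed at the bottom of the chain.

**Proposition 6.** *With objective [1a], $L_1\ge L_2$ on every instance, and $L_1>L_5$ on some instance.*

**Proof.** In Formulation 1, a doubly stochastic matrix $(u_j^k)$ assigns jobs to positions, and the presence of tool $t$ at position $k$ satisfies $v_t^k\ge\sum_{j\in J_t}u_j^k$. The tool is charged at least $v_t^1$ plus all increases of $v_t^k$, hence at least $\max_k v_t^k\ge|J_t|/n$. Thus $L_1\ge\frac1n\sum_j|T_j|\ge L_2$ by (9).

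Let $U$ be a set of seven tools disjoint from $\{1,2,3,4\}$. Take $T_1=\{1\}$, $T_2=\{2\}$, $T_3=\{3\}\cup U$, $T_4=\{4\}\cup U$ and $C=8$. Then $L_1\ge 9/2$. Put $x=1/2$ on the arcs

$$(0,1),\ (1,0),\ (0,2),\ (2,0),\ (3,4),\ (4,3),\ (4,1),\ (1,3),\ (3,2),\ (2,4),$$

and $x=0$ elsewhere. Equations (1) hold. The subtour constraints hold for pairs because $x\le1/2$, and by (1) the constraint for a triple is equivalent to that for the complementary pair.

For each $t\in U$, send $1/2$ along each of the paths $4,1,3$ and $3,2,4$. This flow is feasible for Formulation 5. The tools of $U$ cost nothing and each other tool costs $1$, so $L_5\le4$. □

## 5. Conclusion

With the corrections of Section 2.3, the chain of Catanzaro, Gouveia and Labbé follows from the splitting (6) and from summing flows. Bounding the three parts of a transition gives the constraints of Laporte et al. Observing that a required tool has no absent part gives the reduced formulation. Each of the two inequalities in the chain can be strict by a factor of $n$.

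## References

Akhundov, N., & Ostrowski, J. (2024). Exploiting symmetry for the job sequencing and tool switching problem. *European Journal of Operational Research*, *316*, 976–987.

Calmels, D. (2019). The job sequencing and tool switching problem: State-of-the-art literature review, classification, and trends. *International Journal of Production Research*, *57*, 5005–5025.

Catanzaro, D., Gouveia, L., & Labbé, M. (2015). Improved integer linear programming formulations for the job Sequencing and tool Switching Problem. *European Journal of Operational Research*, *244*, 766–777.

Crama, Y., Kolen, A. W. J., Oerlemans, A. G., & Spieksma, F. C. R. (1994). Minimizing the number of tool switches on a flexible machine. *International Journal of Flexible Manufacturing Systems*, *6*, 33–54.

da Silva, T. T., Chaves, A. A., & Yanasse, H. H. (2021). A new multicommodity flow model for the job sequencing and tool switching problem. *International Journal of Production Research*, *59*, 3617–3632.

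Laporte, G., Salazar-González, J. J., & Semet, F. (2004). Exact algorithms for the job sequencing and tool switching problem. *IIE Transactions*, *36*, 37–45.

Locatelli, A., Côté, J.-F., & Coelho, L. C. (2026). An exact combinatorial branch-and-bound algorithm for the job sequencing and tool switching problem. arXiv:2609.03219.

Tang, C. S., & Denardo, E. V. (1988). Models arising from a flexible manufacturing machine, Part I: Minimization of the number of tool switches. *Operations Research*, *36*, 767–777.
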